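# Tight bounds on the number of charging station copies for the electric vehicle routing problem with nonlinear charging functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many formulations of electric vehicle routing problems represent each visit to a charging station by a separate copy of that station. Froger, Mendoza, Jabali and Laporte showed that $4|I|$ copies can be needed, where $I$ is the set of customers. We determine the worst case, assuming the triangle inequality and concave piecewise linear charging functions. With $|F|\geq 2$ stations, $2|I|(|F|+b-1)$ copies suffice for a station whose charging function has $b$ segments, and some Euclidean instances become infeasible with one copy fewer. Our other results assume ranked technologies: of any two stations, one is at least as fast at every state of charge. The exact worst case is then $2|I||F|$. It falls to exactly $4|I|$ if every full charge takes no longer than the driving needed to consume the energy of the shortest initial segment. For $K$ technologies in the Euclidean plane, it lies between $2K|I|$ and $O(K^6|I|)$, however many stations and breakpoints there are. On tree networks, two technologies can already force $|I|(|F|+1)$ copies.

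# 1 Introduction

Electric vehicles (EVs) have a short range and recharge slowly. In electric vehicle routing problems (E-VRPs), the choice of charging stations (CSs) and of the amounts charged is therefore part of the routing decision. Unlike a customer, a CS may be visited many times, with a different state of charge (SoC) on each occasion.

A standard way to model this is to replace each CS by copies that may each be visited once. Bard et al. (1998) used this device for satellite facilities, and Erdoğan and Miller-Hooks (2012) and Schneider et al. (2014) applied it to refueling and recharging. The model is exact only if there are enough copies. With a set $I$ of customers, a solution contains at most $2|I|$ trips between consecutive non-CS nodes. Thus $2|I|$ copies are enough when no such trip needs to use a CS twice.

Montoya et al. (2017) introduced the E-VRP with nonlinear charging function (E-VRP-NL) and chose the number of copies by trial. Froger et al. (2019) showed that this procedure can lose the optimum. In their Appendix C, they also gave an instance needing $4|I|$ copies, in which the EV leaves a slow CS, charges at a faster one, and returns to top up. They then turned to a path-based model, an approach also followed by Monteiro and Martinelli (2025). They did not ask whether $4|I|$ is the worst case.

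The closest structural results concern shortest paths. For linear refueling costs, Khuller et al. (2011) showed that a vehicle either fills its tank or reaches its next stop empty. Zündorf (2014) and Baum et al. (2019) extended this rule to the breakpoints of concave charging functions, and Pulyassary et al. (2023) used such a rule to build a network of polynomially many charge states. Counting arrival states bounds the visits to a CS on one trip in terms of the total number of breakpoints in the instance. Merting et al. (2015) and Strehler et al. (2017) showed that optimal EV itineraries may contain arbitrarily many cycles. Repeated visits are thus a known phenomenon, but we know of no tight bound on their number in the E-VRP-NL.

This paper makes three contributions. First, we determine the exact worst-case number of copies, both in general and when the technologies can be ranked by speed. The breakpoints of the other CSs do not enter the answer. Second, for ranked technologies, we give two conditions under which $4|I|$ is the exact worst case. One of them holds for the data of Montoya et al. (2017). Third, we prove that $O(|I|)$ copies suffice in the Euclidean plane for any fixed number of ranked technologies, and that this fails on trees.

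Section 2 defines the problem, and Section 3 describes the structure of the charging decisions. Sections 4, 5 and 6 present the three contributions, and Section 7 concludes. The upper bounds are proved in Appendix A, and the examples are built in Appendix B.

# 2 The E-VRP-NL and its CS copies

We use the problem statement of Froger et al. (2019). The nodes are a depot $0$, a nonempty set $I$ of customers with given service times, and a set $F$ of CSs. Any number of identical EVs may leave the depot, each with a full battery of capacity $Q$. Driving from $u$ to $v$ takes time $t(u,v)\geq 0$ and consumes energy $e(u,v)\geq 0$. Both quantities vanish for $u=v$ and satisfy the triangle inequality. We assume symmetry only where stated. An instance is *planar* if its nodes are points of the plane and $t$ and $e$ are proportional to the Euclidean distance.

A route must return to the depot within time $T_{max}$ and keep the SoC in $[0,Q]$. Partial charging is allowed. The goal is to serve every customer once with routes of minimum total duration.

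Each CS $v$ has an increasing, concave, piecewise linear charging function $\Phi_v$ with $b_v$ segments. It gives the SoC reached from an empty battery as a function of time. We call the SoCs at the upper ends of the segments the *breakpoints* of $v$, so the last breakpoint is $Q$. The *price* $w_v(q)$ is the left derivative of $\Phi_v^{-1}$ at $q\in(0,Q]$. It is a positive nondecreasing step function, and charging from SoC $x$ to SoC $y$ takes time $\int_x^y w_v$.

**Definition 2.1.** *CS $u$ is at least as fast as CS $v$ if $w_u\leq w_v$ on $(0,Q]$. It is faster if, in addition, $w_u\neq w_v$. Two CSs have the same technology if $w_u=w_v$. An instance is ranked if, of any two CSs, one is at least as fast as the other.*

A replication-based model with $\beta_s$ copies of CS $s$ allows at most $\beta_s$ visits to $s$ over all routes.

**Definition 2.2.** *The numbers $(\beta_s)_{s\in F}$ are sufficient for a feasible instance if some optimal solution visits every $s\in F$ at most $\beta_s$ times. An instance requires $\beta$ copies of $s$ if it is feasible and all its feasible solutions visit $s$ at least $\beta$ times.*

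# 3 The structure of the charging decisions

A *stop* is a visit to a CS. A *leg* is the part of a route between two consecutive non-CS nodes, and corresponds to a CS path of Froger et al. (2019). The *signature* of a route is the triple formed by its number of stops, its duration, and the sum of the departure SoCs of its stops.

**Definition 3.1.** *A route is reduced if no route with the same customer sequence and no greater duration has a lexicographically smaller signature.*

Every route can be replaced by a reduced route with the same customer sequence and no greater duration. Indeed, once the number of stops is minimized, finitely many node sequences remain, each with a compact set of charging decisions. A solution in which every route serves a customer has at most $2|I|$ legs. It is therefore enough to bound the number of stops at a CS in one leg of a reduced route.

Consider such a leg and number its stops $1,\dots,N$. Stop $i$ takes place at CS $v_i$, with arrival SoC $x_i$ and departure SoC $y_i$. It is an *empty arrival* if $x_i=0$.

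**Lemma 3.1.** *In a leg of a reduced route, the following statements hold.*

- (a) *We have $x_i<y_i$, and consecutive stops are at different CSs.*
- (b) *If $i<j$, then $x_j\geq y_i-e(v_i,v_j)$, with strict inequality if $j\geq i+2$. In particular, $v_i=v_j$ implies $x_j>y_i$.*
- (c) *If $1\leq i<N$ and $x_{i+1}>0$, then $y_i$ is a breakpoint of $v_i$, and $v_{i+1}$ is not at least as fast as $v_i$.*
- (d) *If $i<j$ and $v_i=v_j=s$, then the time from the end of stop $i$ to the start of stop $j$ is less than $\int_{y_i}^{x_j}w_s$.*

*Proof.* See Appendix A. ☐

Part (c) is essentially the rule of Khuller et al. (2011) and Zündorf (2014). We also need two exchanges between stops that may be far apart in the leg.

**Lemma 3.2.** *A leg of a reduced route contains neither of the following configurations.*

- (A) *Stops $i<j\leq l<N$ such that, with $u=v_{l+1}$, we have $y_i-e(v_i,u)\geq x_j-e(v_j,u)$, and for every $h\in\{j,\dots,l\}$, CS $v_i$ is at least as fast as $v_h$ and $e(v_i,u)\leq e(v_h,u)$.*
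- (B) *Stops $i<j<l$ such that $e(v_i,v_l)\leq y_i$, CS $v_l$ is at least as fast as $v_j$, and $x_l\leq y_j-x_j$.*

*Proof.* See Appendix A. ☐

In (A), an earlier stop could do the work of several later ones. In (B), a later stop could do the work of an earlier one.

A *loop* at $s$ is the part of a leg strictly between two successive stops at $s$. By Lemma 3.1(b), the stop at $s$ that follows a loop is not an empty arrival. In a ranked instance, every loop contains an empty arrival. Otherwise, by Lemma 3.1(c), each CS on the way from $s$ back to $s$ would be faster than the next.

In a ranked instance, we call *descent* of a loop the sequence of its stops from the last empty arrival onward. By Lemma 3.1(c), each CS of a descent is faster than the next, and all are faster than $s$.

# 4 The worst-case number of CS copies

## 4.1 Upper bounds

Let $m_s$ be the number of CSs that are faster than $s$.

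**Proposition 4.1.** *For every feasible instance, the numbers*
$$\beta_s=2|I|\,(|F|+b_s-1)$$
*are sufficient. If the instance is ranked, then the numbers $\beta_s=2|I|(m_s+1)\leq 2|I||F|$ are sufficient.*

*Proof.* See Appendix A. ☐

Each loop at $s$ uses up either a breakpoint of $s$ or the single empty arrival that another CS can receive.

## 4.2 Tightness

Both bounds are attained, even with Euclidean distances and a constant speed.

**Proposition 4.2.** *For all values $|I|\geq 1$, $|F|\geq 2$ and $b\geq 1$, there exist*

- (a) *a planar instance that requires $2|I|(|F|+b-1)$ copies of a CS $s$ with $b_s=b$;*
- (b) *a ranked planar instance with $|F|$ technologies that requires $2|I||F|$ copies of one CS.*

*Proof.* See Appendix B.2. ☐

In these instances, the other CSs lie alternately to the left and right of $s$, at geometrically increasing distances. Each quickly supplies almost enough energy to reach the next, and the best place to obtain the remainder is always $s$.

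# 5 Two conditions under which $4|I|$ copies suffice

## 5.1 Charging that is fast relative to driving

Let $L$ be the smallest breakpoint of any CS, and let $H_s=\Phi_s^{-1}(Q)$ be the duration of a full charge at $s$. Suppose that $t\geq\kappa e$ for some $\kappa>0$, so that consuming $L$ units of energy takes time at least $\kappa L$. We put
$$\xi_s=\frac{H_s}{\kappa L}.$$

**Proposition 5.1.**

- (a) *For every feasible ranked instance with $t\geq\kappa e$, the numbers $\beta_s=2|I|(1+\lceil\xi_s\rceil)$ are sufficient.*
- (b) *For all $|I|\geq 1$ and every real $\xi>0$, there is a ranked instance with two linear technologies and $t=\kappa e$ that requires $2|I|(1+\lceil\xi\rceil)$ copies of its slowest CS $s$, where $\xi_s=\xi$. This instance is symmetric if $\xi\leq 1$.*

*Proof.* See Appendix A for (a) and Appendix B.3 for (b). ☐

Hence $4|I|$ is the exact worst case for ranked instances with $\xi_s\leq 1$ for all $s$. As an illustration, take the data of Montoya et al. (2017). The EV drives at 40 km/h and consumes 0.125 kWh/km, so $\kappa=0.2$ h/kWh. The three technologies are ranked and linear up to $L=13.6$ kWh. Thus $\kappa L=2.72$ h, whereas the slowest full charge takes about two hours.

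With these data, $4|I|$ copies suffice wherever the customers and CSs are located. The proof also shows that a path-based model needs no CS path containing the same CS three times.

## 5.2 Two technologies

The second condition makes no assumption on the driving speed.

**Proposition 5.2.**

- (a) *Consider a feasible ranked instance with two technologies and symmetric energy consumption. If the slower charging function is linear up to SoC $Q/2$, then $4|I|$ copies of each CS are sufficient.*
- (b) *For every $\theta<1/2$, all $|I|\geq 1$ and every odd $|F|\geq 3$, there is a ranked instance with two technologies, both linear up to SoC $\theta Q$, that requires $|I|(|F|+1)$ copies of one CS. In this instance, $t$ and $e$ are proportional to the distance in a tree. For $|F|=5$, a planar instance can be used instead.*

*Proof.* See Appendix A for (a) and Appendix B.4 for (b). ☐

Half the battery capacity is therefore a sharp threshold. The value $4|I|$ in (a) is attained, by Proposition 5.1(b) with $\xi=1$.

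# 6 Planar instances with few technologies

The ranked example of Proposition 4.2 is planar but has many technologies. The example of Proposition 5.2 has two technologies but, for large $|F|$, is not planar. Our last result shows that the two restrictions together remove all dependence on the numbers of CSs and breakpoints.

**Proposition 6.1.** *There is an absolute constant $C$ such that, for every feasible ranked planar instance with $K$ technologies, $CK^6|I|$ copies of each CS are sufficient. If $K=2$, then $12|I|$ copies are sufficient.*

*Proof.* See Appendix A. ☐

The proof selects in each loop a stop that charges a substantial amount relative to its distance from $s$. Configuration (A) prevents these distances from growing too much, and configuration (B) prevents them from shrinking too much in any one direction. A packing argument then counts the selected stops.

For $K\geq 2$, Proposition 4.2(b) gives a lower bound of $2K|I|$. For $K=2$, Proposition 5.2(b) improves it to $6|I|$.

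# 7 Conclusions

We have determined how many copies of a CS a replication-based model of the E-VRP-NL can need. Table 1 collects the results.

Table 1: Worst-case number of copies of a CS $s$, for $|F|\geq 2$

| Instances | Always sufficient | Sometimes required |
|---|---|---|
| All | $2\lvert I\rvert(\lvert F\rvert+b_s-1)$ | the same |
| Ranked | $2\lvert I\rvert\lvert F\rvert$ | the same |
| Ranked, with given $\xi_s$ | $2\lvert I\rvert(1+\lceil\xi_s\rceil)$ | the same |
| As in Proposition 5.2(a) | $4\lvert I\rvert$ | the same |
| Ranked, planar, two technologies | $12\lvert I\rvert$ | $6\lvert I\rvert$ |
| Ranked, planar, $K\geq 2$ technologies | $O(K^6\lvert I\rvert)$ | $2K\lvert I\rvert$ |

The example of Froger et al. (2019) is far from the worst case in general, but its value $4|I|$ cannot be exceeded with the usual benchmark data. Our lower bounds concern one CS at a time and use large ratios between charging speeds, so a particular instance may need far fewer copies. We have not closed the gaps in the last two rows of the table.

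# References

Bard, J. F., Huang, L., Dror, M., and Jaillet, P. (1998). A branch and cut algorithm for the VRP with satellite facilities. *IIE Transactions*, 30(9):821–834.

Baum, M., Dibbelt, J., Gemsa, A., Wagner, D., and Zündorf, T. (2019). Shortest feasible paths with charging stops for battery electric vehicles. arXiv:1910.09812.

Erdoğan, S. and Miller-Hooks, E. (2012). A green vehicle routing problem. *Transportation Research Part E*, 48(1):100–114.

Froger, A., Mendoza, J. E., Jabali, O., and Laporte, G. (2019). Improved formulations and algorithmic components for the electric vehicle routing problem with nonlinear charging functions. *Computers & Operations Research*, 104:256–294.

Khuller, S., Malekian, A., and Mestre, J. (2011). To fill or not to fill: The gas station problem. *ACM Transactions on Algorithms*, 7(3):36.

Merting, S., Schwan, C., and Strehler, M. (2015). Routing of electric vehicles: Constrained shortest path problems with resource recovering nodes. In *ATMOS 2015*. doi:10.4230/OASIcs.ATMOS.2015.29.

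Monteiro, L. E. C. and Martinelli, R. (2025). The electric location-routing problem: Improved formulations and effects of nonlinear charging. arXiv:2502.18234.

Montoya, A., Guéret, C., Mendoza, J. E., and Villegas, J. G. (2017). The electric vehicle routing problem with nonlinear charging function. *Transportation Research Part B*, 103:87–110.

Pulyassary, H., Kollias, K., Schild, A., Shmoys, D., and Wu, M. (2023). Network flow problems with electric vehicles. arXiv:2311.05040.

Schneider, M., Stenger, A., and Goeke, D. (2014). The electric vehicle-routing problem with time windows and recharging stations. *Transportation Science*, 48(4):500–520.

Strehler, M., Merting, S., and Schwan, C. (2017). Energy-efficient shortest routes for electric and hybrid vehicles. *Transportation Research Part B*, 103:111–135.

Zündorf, T. (2014). Electric vehicle routing with realistic recharging models. Master's thesis, Karlsruhe Institute of Technology.

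# A Proofs

We use two observations throughout the appendices.

First, surplus energy does no harm. If a modified route reaches a node with more energy than the original, it charges at each later stop only up to the original departure SoC, if at all. This takes no additional time.

Second, fix a CS $u$. For an EV at node $v$ with SoC $q$, call $\sigma=q-e(v,u)$ its *level relative to $u$*. By the triangle inequality, driving never increases the level. Hence, if the level rises from one value to another, every intermediate value is crossed during a stop. A value $\sigma$ crossed at CS $v$ is charged at price $w_v(\sigma+e(v,u))$.

⋆ *Proof of Lemma 3.1.* If (a) fails, we can skip a stop or merge two stops. In (b), equality holds for $j=i+1$. If $j\geq i+2$ and $x_j\leq y_i-e(v_i,v_j)$, we can drive directly from stop $i$ to stop $j$. If (d) fails, we can remain at $s$ and charge from $y_i$ to $x_j$. Each modification removes a stop without increasing the duration, which is impossible in a reduced route.

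For (c), move a small amount $\epsilon>0$ of charge from stop $i$ to stop $i+1$. This is feasible by (a) and because $x_{i+1}>0$. It lowers the sum of the departure SoCs and changes the duration by $\epsilon\,(w_{v_{i+1}}(x_{i+1})-w_{v_i}(y_i))$. Since the route is reduced,
$$w_{v_{i+1}}(x_{i+1})>w_{v_i}(y_i)\geq w_{v_i}(x_{i+1}).$$
Thus $v_{i+1}$ is not at least as fast as $v_i$. If $y_i$ were not a breakpoint, then $y_i<Q$ and $w_{v_i}$ would be constant near $y_i$. Moving a small amount in the opposite direction would then shorten the route. ☐

⋆ *Proof of Lemma 3.2.* Suppose that (A) occurs, and put $\sigma_0=y_i-e(v_i,u)$. By Lemma 3.1(b), $\sigma_0<x_{l+1}$. Prolong stop $i$ up to SoC $x_{l+1}+e(v_i,u)$ and drive directly to stop $l+1$. This SoC is at most $x_{l+1}+e(v_l,u)=y_l\leq Q$. The additional charging time is
$$\int_{\sigma_0}^{x_{l+1}}w_{v_i}(\sigma+e(v_i,u))\,d\sigma.$$

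In the original route, the level relative to $u$ is at most $\sigma_0$ on arrival at stop $j$. Each $\sigma\in(\sigma_0,x_{l+1})$ is therefore crossed at some stop $h\in\{j,\dots,l\}$, at price $w_{v_h}(\sigma+e(v_h,u))\geq w_{v_i}(\sigma+e(v_i,u))$. The new route has fewer stops and is no longer, a contradiction.

If (B) occurs, drive directly from stop $i$ to stop $l$. The additional charging time at stop $l$ is at most
$$\int_0^{x_l}w_{v_l}\leq\int_0^{y_j-x_j}w_{v_j}\leq\int_{x_j}^{y_j}w_{v_j}.$$
The last quantity is the duration of the deleted stop $j$, which gives the same contradiction. ☐

⋆ *Proof of Proposition 4.1.* Consider the loops at $s$ in a leg of a reduced route. By Lemma 3.1(b), only the first stop at a CS can be an empty arrival. Hence at most $|F|-1$ loops contain an empty arrival.

By Lemma 3.1(c), every other loop starts with a departure from $s$ at a breakpoint. By Lemma 3.1(b), these breakpoints are distinct and smaller than $Q$. There are thus at most $b_s-1$ such loops. The leg has at most $1+(|F|-1)+(b_s-1)$ stops at $s$.

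In a ranked instance, the descents begin with empty arrivals at distinct CSs faster than $s$. The leg then has at most $m_s+1$ stops at $s$.

Reduced routes therefore have a bounded number of stops, and by compactness an optimal solution exists. We may assume that its routes are reduced and that each serves a customer. It then has at most $2|I|$ legs, which gives both bounds. ☐

⋆ *Proof of Proposition 5.1(a).* Suppose that a leg of a reduced route has $n\geq 1$ loops at $s$. The EV always returns to $s$ with a positive SoC. By Lemma 3.1(c), it thus leaves the last stop of each loop with SoC at least $L$. From there to the first empty arrival of the next loop, it drives for a time at least $\kappa L$.

These $n-1$ periods are disjoint and lie between the first and last stops at $s$. Lemma 3.1(d) gives $(n-1)\kappa L<H_s$, so $n\leq\lceil\xi_s\rceil$. ☐

⋆ *Proof of Proposition 5.2(a).* No CS is faster than a fast CS, so a fast CS has no loop. Suppose that a slow CS $s$ has at least two loops in a leg of a reduced route. Let $i<j$ be the first two stops at $s$.

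The descent of the second loop is a single fast stop $l$, with $x_l=0$. Put $r=e(s,v_l)=e(v_l,s)$. Lemma 3.1(b) gives $y_j\leq r$ and $y_j<x_{l+1}\leq Q-r$. Hence $x_j<y_j<Q/2$.

Let $h$ be the first fast stop of the first loop. If $e(v_h,s)\leq r$, then the stops $h<l\leq l$ form configuration (A). Therefore $e(s,v_h)>r>x_j$.

Between stops $i$ and $h$, the EV must then charge more than $x_j-y_i$ at slow CSs. Let $w_0$ be the price of the slow technology on $(0,Q/2]$, which is its lowest price. This charging takes longer than $w_0(x_j-y_i)=\int_{y_i}^{x_j}w_s$, contrary to Lemma 3.1(d). ☐

⋆ *Proof of Proposition 6.1.* We count the loops at $s$ in a leg of a reduced route. Place $s$ at the origin, scale the plane so that $e(u,v)=|u-v|$, and put $r_h=|v_h|$. By Lemma 3.1(b), an empty arrival $h$ in a loop has $r_h>0$.

Suppose first that $K=2$. Each descent is a single fast stop $h$, with $x_h=0$ and $y_h>r_h$. Let $i<j$ be two such stops. The absence of (A) gives $r_j<r_i$, and Lemma 3.1(b) gives $|v_i-v_j|\geq y_i>r_i$. The angle between $v_i$ and $v_j$ therefore exceeds $\pi/3$. There are at most five loops, and hence at most six stops at $s$.

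For general $K$, each descent has fewer than $K$ stops. Put
$$\lambda=\frac{\pi}{16K},\qquad \delta=1-\cos 2\lambda=\Theta(K^{-2}).$$

**Step 1: The key stop of a loop.** Let $a,\dots,d$ be a descent. Since $y_d>r_d$, it has a first stop $c$ with $y_c\geq r_c$. The level relative to $s$ is negative on arrival at each of the stops $a,\dots,c$, so $0\leq x_h<r_h$ for these stops. Define
$$\varphi_h=\arccos\frac{x_h}{r_h},\qquad \varphi'_h=\arccos\min\Big\{1,\frac{y_h}{r_h}\Big\},\qquad \Delta_h=\varphi_h-\varphi'_h\geq 0.$$
Then $\varphi_a=\pi/2$ and $\varphi'_c=0$. For $a\leq h<c$, let $\psi_h\in[0,\pi]$ be the angle between $v_h$ and $v_{h+1}$. We claim that
$$\varphi'_h+\psi_h\leq\varphi_{h+1}.\tag{1}$$

Let $\mathbf n$ be the unit vector at angle $\varphi'_h$ from $v_h$, on the side away from $v_{h+1}$. Then $\langle\mathbf n,v_h\rangle=y_h$, so
$$r_{h+1}\cos(\varphi'_h+\psi_h)=\langle\mathbf n,v_{h+1}\rangle\geq y_h-|v_h-v_{h+1}|=r_{h+1}\cos\varphi_{h+1}\geq 0.$$
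As $0\leq\varphi'_h+\psi_h<3\pi/2$, this proves (1). Summing (1), we obtain
$$\varphi_h+\sum_{j=h}^{c-1}\psi_j\leq\sum_{j=h}^{c}\Delta_j\qquad(a\leq h\leq c).\tag{2}$$

Taking $h=a$ shows that some $\Delta_j$ is at least $2\lambda$. The *key stop* $k$ of the loop is the last stop in $\{a,\dots,c\}$ with this property. Since the sine is increasing on $[0,\pi/2]$,
$$x_k\leq(1-\delta)r_k,\qquad y_k-x_k\geq\delta r_k.\tag{3}$$

For $k<h\leq c$, the right-hand side of (2) is less than $2\lambda K=\pi/8$, so $\varphi_h<\pi/8$. Moreover, $\psi_k\leq\varphi_{k+1}$ by (1). Applying (2) at $k+1$ then shows that the angle between $v_k$ and $v_h$ is less than $\pi/8$.

**Step 2: A loop can reach a whole sector.** Let $p$ be a point with $0<|p|\leq r_k$ whose angle with $v_k$ is at most $\pi/8$. We show that $|v_h-p|\leq y_h$ for some stop $h$ of the loop.

Let $h$ be the last stop in $\{k,\dots,c\}$ with $r_h\geq|p|$. The angle between $v_h$ and $p$ is at most $\pi/4$, so
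$$|v_h-p|^2\leq r_h^2-(\sqrt2-1)\,r_h|p|\leq(r_h-|p|/5)^2.$$
If $h=c$, then $y_h\geq r_h$ and we are done. Otherwise $r_{h+1}<|p|$, and
$$y_h\geq x_{h+1}+r_h-r_{h+1}\geq r_h-\big(1-\cos(\pi/8)\big)r_{h+1}\geq r_h-|p|/5.$$

**Step 3: The distances cannot grow too much.** We show that key stops $i<j$ with the same technology satisfy $\delta r_j\leq 2^Kr_i$. Suppose not. Let $d$ be the last stop of the descent containing $j$, and put $R_m=(2^m-1)r_i$, so that $R_{m+1}=2R_m+r_i$.

Let $l$ be the smallest index in $\{j,\dots,d\}$ with $r_{l+1}\leq R_{d-l}$. It exists because $r_{d+1}=0$. Put $m=d-l$ and $u=v_{l+1}$, so that $|u|\leq R_m$.

For $j<h\leq l$, the choice of $l$ gives $r_h>R_{d-h+1}\geq R_{m+1}$. We also have $r_j\geq\delta r_j>2^Kr_i\geq R_{m+1}$. Hence
$$|v_h-u|>R_m+r_i\geq|v_i-u|\qquad(j\leq h\leq l).$$
Furthermore, by (3),
$$x_j-|v_j-u|\leq R_m-\delta r_j<-(R_m+r_i)\leq y_i-|v_i-u|.$$
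Finally, $v_i$ is at least as fast as $v_j,\dots,v_l$, because these belong to one descent. This is configuration (A), a contradiction.

**Step 4: The distances cannot shrink too much.** Divide the plane into 16 sectors of angle $\pi/8$. Group the key stops by sector and technology into at most $16K$ classes. Let $i<j$ be the first two members of a class, put $\rho=\min\{r_i,r_j\}$, and let $l$ be a later member.

Suppose that $r_l\leq\delta\rho$. By Step 2, some stop $h$ in the loop of $i$ satisfies $|v_h-v_l|\leq y_h$. By (3), $x_l<r_l\leq\delta r_j\leq y_j-x_j$. The stops $h<j<l$ then form configuration (B), which is impossible.

Together with Step 3, this gives $\delta\rho<r_l\leq 2^K\rho/\delta$. This range is covered by $O(K)$ annuli of the form $\{p:R<|p|\leq 2R\}$. Thus all but at most $32K$ key stops lie in a union of $O(K^2)$ such annuli.

**Step 5: Counting the key stops in one annulus.** Assign to each key stop $k$ an integer *type* $m\geq 1$ with $\varphi'_k\leq(m-1)\lambda$ and $m\lambda\leq\varphi_k$. This is possible because $\Delta_k\geq 2\lambda$. Since $\sin z\geq 2z/\pi$ on $[0,\pi/2]$, we have $\cos((m-1)\lambda)-\cos(m\lambda)\geq m\lambda^2/\pi$.

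Let $i<j$ be key stops of type $m$ in the annulus $R<|p|\leq 2R$. Lemma 3.1(b) and $|r_i-r_j|\leq|v_i-v_j|$ give
$$|v_i-v_j|\geq y_i-x_j\geq r_i\cos((m-1)\lambda)-r_j\cos(m\lambda)\geq\frac{Rm\lambda^2}{\pi}-|v_i-v_j|.$$
These stops are thus at pairwise distance at least $Rm\lambda^2/(2\pi)$. Comparing areas shows that there are $O(K^4/m^2)$ of them. Summing over $m$, each annulus contains $O(K^4)$ key stops.

Each loop has its own key stop, so the leg has $O(K^6)$ loops at $s$. ☐

# B Examples requiring many CS copies

In each example, a number $\eta\in(0,1)$ is chosen sufficiently small after the energy consumptions and the other prices have been fixed. The constants in $O(\eta)$ may depend on those data.

## B.1 Reduction to filling the battery

A *filling* at $s$ is an energy-feasible sequence of stops that starts with an empty arrival at $s$ and ends with a departure from $s$ with SoC $Q$. We merge consecutive stops at the same CS.

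**Lemma B.1.** *Suppose that $t=\kappa e$, that all customers are at one point $z$, and that*

- *$e(0,s)=e(s,0)=Q$ and $e(s,z)=e(z,s)=Q/2$;*
- *$e(0,v)>Q$ and $e(v,0)>Q$ for $v=z$ and for every CS $v\neq s$;*
- *$e(v,z)>Q/2$ and $e(z,v)>Q/2$ for every CS $v\neq s$.*

*If every quickest filling at $s$ has at least $\nu$ stops at $s$, then the service times and $T_{max}$ can be chosen so that the instance requires $2\nu|I|$ copies of $s$.*

*Proof.* By the assumptions, a route serving one customer must consist of a drive from $0$ to $s$, a filling, a round trip to $z$, a second filling, and a drive back to $0$. In particular, a quickest filling exists, by Proposition 4.1 applied with one customer and a large $T_{max}$. Let $D$ be its duration.

Give every customer a service time $g>3\kappa Q+2D$, and put $T_{max}=g+3\kappa Q+2D$. No route can serve two customers. A route serving one customer is feasible exactly when both its fillings are quickest. ☐

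In the plane, we put $s$ at the origin, the depot at $(0,-Q)$, and $z$ at $(0,Q/2)$. In a network, we attach the depot and $z$ to $s$ by two-way edges of lengths $Q$ and $Q/2$. The three conditions then hold in the network whenever all other CSs are at positive distance to and from $s$.

## B.2 The planar examples

⋆ *Proof of Proposition 4.2.* Let $n=|F|-1$ and name the CSs $s=f_0,f_1,\dots,f_n$. Put $\epsilon=3^{-n}$, $r_0=0$, and $r_k=10^k$ for $k\geq 1$. Put also $\theta_k=r_k+r_{k+1}-\epsilon$ for $1\leq k<n$.

**Prices.** For $1\leq k\leq n$, CS $f_k$ has price $\eta$ on $(0,\theta_k]$. The remaining data are as follows.

- For (a), put $\theta_n=M=10b^2r_n$ and $Q=2bM$. For $j=1,\dots,b$, CS $s$ has price $2j-1$ on $((2j-2)M,2jM]$, and $f_n$ has price $2j$ on $((2j-1)M,(2j+1)M]\cap(0,Q]$. For $1\leq k<n$, CS $f_k$ has price $3b$ above $\theta_k$. Put $\omega_k=1$.
- For (b), put $\theta_n=Q=10r_n$. Let $w_s(q)=3^j$, where $j$ is the number of values among $\theta_1,\dots,\theta_{n-1}$ that are less than $q$. Above $\theta_k$, CS $f_k$ has the same price as $s$. This gives $n+1$ ranked technologies. Put $\omega_k=3^{k-1}$.

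All prices other than $\eta$ are at least 1. We call the time spent charging at these prices *paid time*. In both versions, the following hold for $1\leq k<n$.

- (P1) CS $s$ has price $\omega_k$ on $[r_{k+1}/2,r_{k+1}]$. Each of $f_0,\dots,f_{k-1}$ has price at least $\omega_k$ at every SoC $q\geq r_{k+1}/2$.
- (P2) CS $f_k$ has price at least $3\omega_k$ above $\theta_k$.

**Locations.** Let $e$ be the Euclidean distance and let $t=\eta e$. For $k\geq 1$, place $f_k$ at $r_k((-1)^k\cos\alpha_k,\sin\alpha_k)$. We choose small angles $\alpha_1\geq\dots\geq\alpha_n>0$ and a number $\gamma\in(0,\epsilon/2]$ such that $\sin\alpha_k<r_k/Q$ and
$$|f_k-f_{k+1}|\geq r_k+r_{k+1}-\epsilon/2\qquad(1\leq k<n),\tag{4}$$
$$|f_k-f_j|+|f_j-f_{k+1}|\geq r_k+r_{k+1}+\gamma\qquad(1\leq j<k<n).\tag{5}$$

The condition on the sines and (4) hold if $\alpha_1$ is small. For (5), suppose that $\alpha_1,\dots,\alpha_{k-1}$ are fixed. If $\alpha_k=\alpha_{k+1}=0$, the left-hand side exceeds $r_k+r_{k+1}$, since $f_j$ is off the horizontal axis. By continuity, this remains true whenever $\alpha_{k+1}\leq\alpha_k$ and $\alpha_k$ is small. We choose the angles successively in this way, and then choose $\gamma$.

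Since $0<\sin\alpha_k<r_k/Q$, each $f_k\neq s$ is farther than $Q$ from the depot and farther than $Q/2$ from $z$. Lemma B.1 applies.

**A reference plan.** Charge $r_1=10$ units at $s$ and drive to $f_1$. For $k=1,\dots,n-1$, charge to $\theta_k$ at $f_k$, drive to $s$, add $\epsilon$, and drive to $f_{k+1}$. This reaches $f_n$ in time $A+O(\eta)$, where
$$A=10+\epsilon\sum_{k=1}^{n-1}\omega_k,\qquad A+\gamma<11.$$

Now take a quickest filling. Its *opening* is the part up to the first moment at which the EV arrives at $f_n$ or has SoC $3r_n$. The reference plan can be extended to reach the same CS with the same SoC, by charging at most $5r_n$ at $f_n$ at price $\eta$. For small $\eta$, the opening therefore lasts less than $A+\gamma$. The first 10 units must be charged at $s$, so all other paid time in the opening totals less than 1.

**The opening has at least $n$ stops at $s$.** Put $\theta_0=10$ and let $0\leq k<n$. While the EV has visited only CSs among $f_0,\dots,f_k$, all charging above $\theta_k$ is paid. Its SoC thus stays below $\theta_k+1\leq 1.2\,r_{k+1}$. This is less than $3r_n$, and too little to reach any $f_j$ with $j\geq k+2$. Hence $f_1,\dots,f_n$ are first visited in this order, and the opening ends on arrival at $f_n$.

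For $1\leq k<n$, let *phase $k$* end at the first arrival at $f_{k+1}$ and begin with the last stop at $f_k$ before that arrival. The phases are disjoint. The drive into this stop at $f_k$ has length at least 9, so the phase begins with SoC below $\theta_k$.

The intermediate stops of the phase are among $f_0,\dots,f_{k-1}$. None is reached with SoC below $r_{k+1}/2$. Otherwise these CSs would have to raise the SoC from $r_{k+1}/2$ to at least $r_{k+1}-r_{k-1}$, which takes paid time greater than 1.

Let $y$ be the departure SoC at $f_k$ and let $\Lambda$ be the distance driven in the phase. By (P1) and (P2), the paid time of the phase is at least
$$3\omega_k(y-\theta_k)^++\omega_k(\Lambda-y)^+\geq\omega_k(\Lambda-\theta_k).$$
There are three cases.

- **Case 1: The phase stops at $s$.** Then $\Lambda\geq r_k+r_{k+1}$, and the paid time is at least $\epsilon\omega_k$.
- **Case 2: It has an intermediate stop, but none at $s$.** By (5), the paid time is at least $\epsilon\omega_k+\gamma$.
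- **Case 3: It has no intermediate stop.** By (4), $y\geq\theta_k+\epsilon/2$. The paid time is at least $3\epsilon\omega_k/2\geq\epsilon\omega_k+\gamma$.

The opening lasts less than $A+\gamma$, so every phase is in Case 1. Together with the initial stop, this gives $n$ stops at $s$. The final stop of the filling is one more, which proves (b).

**In version (a), at least $b$ further stops at $s$ follow.** For $i=2,\dots,2b$, let $J_i=((i-1)M,iM]$. The least price on $J_i$ is $i-1$. It is offered by $s$ if $i$ is even and by $f_n$ if $i$ is odd. Every other CS has price at least $i$ on $J_i$. Each filling therefore takes time at least $W=M\sum_{i=2}^{2b}(i-1)$.

Extend the reference plan by charging to $M$ at $f_n$ and then alternating between $s$ and $f_n$, each time charging to the top of the next $J_i$. There are $2b-1$ additional drives. Each consumes $r_n$ units, which are recovered at price at most $2b$. This filling takes time at most
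$$W+A+4b^2r_n+O(\eta)<W+M.$$

Consequently, a quickest filling charges at $s$ within every even-numbered $J_i$, and none of its stops at $s$ covers a whole odd-numbered $J_i$. A violation of either statement would raise the lower bound to $W+M$. The filling thus has $b$ distinct stops at $s$ that reach a SoC above $M$. These come after the opening, for a total of $n+b=|F|+b-1$. ☐

## B.3 An example with two linear technologies

⋆ *Proof of Proposition 5.1(b).* Put $n=\lceil\xi\rceil$, $Q=n$ and $\kappa=1/\xi$. CS $s$ has price 1, and CSs $f_1,\dots,f_n$ have price $\eta$. Thus $H_s=L=n$ and $\xi_s=\xi$. Let $e$ be the distance in the directed star with center $s$ and
$$e(s,f_k)=k-1+\epsilon,\qquad e(f_k,s)=n-k+\epsilon,$$
and let $t=\kappa e$. This is symmetric if $n=1$. In a filling, each visit to an $f_k$ accounts for driving time $\tau=(n-1+2\epsilon)/\xi$. Since $\xi>n-1$, we can choose $\epsilon>0$ with $\tau<1-2\epsilon$.

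Consider the level relative to $s$. Driving to $f_k$ requires a level of at least $k-1+\epsilon$, and the level at $f_k$ never exceeds $k-\epsilon$. Hence a level that is first reached at $f_k$ lies in the *block* $[k-1+\epsilon,k-\epsilon]$. The rest of $[0,n]$ consists of $n+1$ *gaps*, of total length $2n\epsilon$, which must be charged at $s$.

For each $k$, either $f_k$ is visited, which takes driving time $\tau$, or block $k$ is charged entirely at $s$, which takes time $1-2\epsilon$. Every filling therefore takes time at least $2n\epsilon+n\tau$. This bound rises by $1-2\epsilon-\tau>0$ if some stop at $s$ covers a whole block.

The filling $(s,f_1,s,\dots,f_n,s)$, with a charge from $0$ to $Q$ at each $f_k$, takes time $2n\epsilon+n\tau+O(\eta)$. For small $\eta$, no stop at $s$ in a quickest filling covers a block. The $n+1$ gaps then require $n+1$ distinct stops at $s$, and Lemma B.1 applies. ☐

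## B.4 An example on a tree

⋆ *Proof of Proposition 5.2(b).* We may assume that $1/3\leq\theta<1/2$. Put $Q=1$ and $n=(|F|-1)/2$. The fast technology has price $\eta$. The slow technology has price $\eta$ on $(0,\theta]$, price 1 on $(\theta,1/2]$, and price 2 on $(1/2,1]$. Choose
$$\theta<d_1<d'_1<d_2<d'_2<\dots<d_n<d'_n<1/2.$$

The tree consists of $n$ branches meeting at a slow CS $s$. Branch $k$ carries a slow CS $u_k$ at distance $d_k$ from $s$, and a fast CS $f_k$ at distance $1-d'_k$ from $s$. Let $e$ be the tree distance and let $t=\eta e$. Call the intervals $[d_k,d'_k]$ *blocks*, and call the $n+1$ remaining parts of $(\theta,1/2]$ *gaps*. Let $G$ be the total length of the gaps.

Entering branch $k$ requires a level of at least $d_k$ relative to $s$. A level first reached at $f_k$ therefore lies in block $k$. A level first reached at $u_k$ corresponds to a SoC of at least $2d_k>1/2$, and so has price 2.

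Thus a level in a gap is first reached either at $s$, at price 1, or elsewhere, at price 2. A level above $1/2$ is first reached at price 2. Every filling takes time at least $G+1$. This bound rises by the length of a gap if $s$ is not used in that gap. It rises by the length of a block if a stop at $s$ covers that block.

Now consider the filling that, for $k=1,\dots,n$, charges to $d_k$ at $s$, charges $1-d'_k-d_k$ at $u_k$, charges fully at $f_k$, and returns to $s$ with SoC $d'_k$. It ends by charging fully at $s$. Since $1-d'_k-d_k<1-2\theta\leq\theta$, the charging at $u_k$ has price $\eta$. This filling takes time $G+1+O(\eta)$.

For small $\eta$, a quickest filling therefore uses $s$ in every gap and covers no block in a stop at $s$. It has at least $n+1$ stops at $s$. By Lemma B.1, the instance requires $2|I|(n+1)=|I|(|F|+1)$ copies of $s$.

For $n=2$, the two branches can be laid along the horizontal axis on opposite sides of $s$. The planar placement of the depot and the customers then satisfies the conditions of Lemma B.1. ☐
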